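# Generic Instability of Q-learning with Smooth Nonnegative Features in Short-Step, Long-Horizon Navigation under Uniform Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we ask whether Q-learning with linear function approximation converges for a robot that makes short moves, each having an opposite, and explores uniformly at random. We fix continuously differentiable state features, with one weight vector per action, and let the length $s$ of the moves be small. The algorithm then converges with probability 1 if the horizon $1/(1-\gamma)$ is below a feature-dependent multiple of $1/s$. Above a second such multiple, instability is generic for a robot in a cubic room. For an open and dense set of nonnegative features, and for almost every placement of Gaussian radial basis functions, every nonzero nonnegative reward makes the iterates diverge with probability 1 from every initial condition. For an open and dense set of soft partitions, the projected Bellman equation has even topological degree. The associated ODE then has no globally attracting equilibrium, whatever the reward and however the basis is rescaled.

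## I. INTRODUCTION

Q-learning [1] estimates optimal action values from transitions generated by an exploring policy. It converges when these values are stored in a table, and also when they are constant on the cells of a partition [2]. On a continuous state-space it is more natural to combine smooth, overlapping basis functions, as TD-learning can safely do when evaluating the policy it follows [3].

Melo and Ribeiro [4] studied this algorithm under a fixed learning policy. They stated that it converges, its ODE having a globally asymptotically stable equilibrium, whenever the basis functions are linearly independent and verify

$$\sum_i|\xi_i(x,a)|\le 1. \tag{1}$$

Multiplying all basis functions by one constant only rescales the step-sizes, so (1) cannot by itself exclude divergence. However, the familiar counterexamples [5]–[7] pair a specially chosen process with specially chosen features. In contrast, the experiment in [4], a robot moving north, south, east or west in a room, succeeded with three different bases. This suggests fixing the task and varying the basis: *does the algorithm converge on this robot for most smooth basis functions?*

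We show that, with short moves, a long horizon and uniform exploration, it does not. The reason is a symmetry of the task. Since every move has an opposite, a function $W$ and its negative offer the same first-order gain from the best move. The leading term of the mean dynamics is therefore an even function of the weights, and an even vector field cannot pull toward a point from all sides. Discounting overcomes this term if $1-\gamma$ is large compared with the length of a move. Our divergent instances verify all the hypotheses of Theorem 3.1 of [4], so that theorem does not hold as stated.

Section II introduces the tasks, and Section III states the results. We then discuss related work and revisit the bases used in [4]. The main proofs are in the appendices.

## II. THE MARKOV DECISION PROCESS FRAMEWORK

Let $\mathcal X\subset\mathbb R^p$ be compact and let $\mathcal A$ be a set of $k$ actions. Each action $a$ has a continuous velocity field $v_a$ and an opposite $\bar a$, where $a\mapsto\bar a$ is an involution and

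$$v_{\bar a}=-v_a .$$

For a set of step lengths $s>0$ accumulating at $0$, let $P^s_a$ be transition kernels on $\mathcal X_s\subset\mathcal X$. The learning policy chooses actions uniformly at random. We call this family a *navigation task* if the following conditions hold as $s\to0$.

- **(A1)** The learning chain is uniformly ergodic for each $s$. Its invariant measure $\mu_s$ converges weakly to a measure $\mu$ with support $\mathcal X$.
- **(A2)** For all $g\in C^1(\mathbb R^p)$ and all $a$, $\int|s^{-1}(P^s_ag-g)-v_a\cdot\nabla g|\,d\mu_s\to0$.
- **(A3)** For all $a$, $\|\mu_sP_a^s-\mu_s\|_{TV}\to0$.

Our main instance is *the room*. Here $\mathcal X=[0,1]^p$ and the velocities are $\pm e_1,\dots,\pm e_p$. The robot moves a distance uniform on $[0,2s]$ and is reflected at the walls.

In the room the learning kernel is symmetric, so $\mu_s=\mu$ is Lebesgue measure. A power of this kernel dominates a multiple of $\mu$, which gives (A1). At distance more than $2s$ from the walls, the integrand in (A2) tends uniformly to zero and $\mu P^s_a$ has density one. The remaining set has measure $O(s)$ and the integrand is bounded there, which gives (A2) and (A3). The usual gridworld with spacing $s$ verifies (A1)–(A3) in the same way, with the same $\mu$ and $v_a$.

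Let $f=(f_1,\dots,f_m)^\top$ be $C^1$ functions, linearly independent on $\mathcal X$, with span $\mathcal F$. They do not depend on $s$. As in the experiment of [4], each action has its own weights:

$$Q_\theta(x,a)=f(x)^\top\theta_a,\qquad V_\theta(x)=\max_aQ_\theta(x,a),\qquad \theta\in\mathbb R^M,\quad M=mk .$$

Let $r(x,a,y)$ be a bounded reward, with conditional mean $\bar r_a(x)$, and let $0\le\gamma<1$. At time $t$ the algorithm changes only the weights of the action taken:

$$\theta_{t+1,A_t}=\theta_{t,A_t}+\alpha_tf(X_t)\big[r(X_t,A_t,X_{t+1})+\gamma V_{\theta_t}(X_{t+1})-Q_{\theta_t}(X_t,A_t)\big]. \tag{2}$$

The step-sizes are always deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Up to a factor $k$ in the unit of time, the associated ODE is $\dot\theta=h(\theta)=b+h^0(\theta)$, where

$$b_a=\int f\,\bar r_a\,d\mu_s,\qquad h_a^0(\theta)=\int f\,\big(\gamma P_a^sV_\theta-f^\top\theta_a\big)\,d\mu_s. \tag{3}$$

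The map $h^0$ is Lipschitz and positively homogeneous. The equation $h(\theta)=0$ is the *projected Bellman equation*.

## III. MAIN RESULT

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal F$, and define

$$G=\int ff^\top d\mu,\qquad L_a=G^{-1}\int f\,(v_a\cdot\nabla f)^\top d\mu,\qquad \mathcal N=\bigcap_a\ker L_a .$$

If $W=f^\top w$, then $\Pi(v_a\cdot\nabla W)=f^\top L_aw$. Thus $\mathcal N$ consists of the weights of functions that look flat after projection. Notice that $L_{\bar a}=-L_a$, so $\sum_aL_a=0$.

**Theorem 3.1:** Fix a navigation task and features $f$ as above.

1) *Convergence for short horizons.* There are $s_1,\beta_1>0$ with the following property. If $s\le s_1$ and $1-\gamma\ge\beta_1s$, then for every reward the projected Bellman equation has a unique solution, and (2) converges to it w.p.1 from every $\theta_0$.

2) *Divergence for long horizons.* Suppose that
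$$\psi=\ell^\top f>0\quad\mu\text{-a.e.},\qquad\text{for some }\ell\perp\mathcal N, \tag{4}$$
and fix $\psi_0>0$. There are $s_0,\beta_0>0$ with the following property. Let $s\le s_0$ and $1-\gamma\le\beta_0s$. Let $\bar r$ be nonnegative, not $\mu_s$-a.e. zero, and zero wherever $\psi<\psi_0$.

   a) If $\mathcal N=\{0\}$, the projected Bellman equation has no solution, and $|\theta_t|\to\infty$ w.p.1 for every $\theta_0$ and every step-size sequence.

   b) For any $\mathcal N$ and every $\varepsilon>0$, if $\theta_0=0$ and $\sum\alpha_t^2$ is small enough, then $|\theta_t|\to\infty$ with probability at least $1-\varepsilon$.

*Proof:* See Appendix I.

If $\psi$ is positive everywhere, we may take $\psi_0=\min\psi$, and the restriction on the support of the reward disappears.

A *soft partition* is a family of nonnegative features adding up to one. It need not verify (4), but it meets a second obstruction. Suppose that $\mathcal F$ contains the constants and $m\ge2$. We call $\mathcal F$ *nondegenerate* if

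$$\Pi\Big[\max_a\Pi(v_a\cdot\nabla W)\Big]\ \text{is nonconstant for every nonconstant }W\in\mathcal F. \tag{5}$$

**Theorem 3.2:** Fix a navigation task and a nondegenerate space $\mathcal F$. There are $s_0,\beta_0>0$ such that the following statements hold, for every basis $f$ of $\mathcal F$, whenever $s\le s_0$ and $1-\gamma\le\beta_0s$.

1) *Parity.* For every reward, $h$ has even degree on all large balls. For Lebesgue-almost every $b$, the projected Bellman equation has a finite, even number of solutions, possibly none.

2) *No global stability.* For no reward is there a bounded set that all solutions of the ODE eventually enter and remain in. In particular, no equilibrium is globally attracting.

3) *Exponential growth.* With zero reward, the ODE has a solution $e^{\nu\tau}\theta$ with $\nu>0$ and $\theta\ne0$.

4) *Failure with an exact representation.* There is a reward whose optimal Q-function equals some $Q_{\theta^*}$, and for which $\mathbb P[\theta_t\to\theta^*]=0$ for Lebesgue-almost every $\theta_0$, provided that $2\alpha_0\sup|f|^2<1$.

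*Proof:* See Appendix II.

The hypotheses of both theorems are generic. Below, open and dense refer to the $C^1$ topology, with $m$ fixed.

**Proposition 3.3:** The following statements hold in the room and in the gridworld.

1) An open and dense subset of the nonnegative feature vectors are strictly positive and have $\mathcal N=\{0\}$.

2) For every width $\sigma>0$ and almost every choice of centers $y_1,\dots,y_m$, the features $f_i(x)=\exp(-|x-y_i|^2/2\sigma^2)$ have $\mathcal N=\{0\}$. If a constant feature is appended, (4) still holds, with $\psi=\sum_if_i$.

3) For $m\ge2$, an open and dense subset of the soft partitions span nondegenerate spaces.

*Proof:* See Appendix III.

In the long-horizon regime, almost every Gaussian basis therefore diverges w.p.1 for every nonzero nonnegative reward. Dividing it by $m$ enforces (1) and does not help. Neither does a bias term restore convergence, by Statement 2b) of Theorem 3.1. For these bases, the two parts of that theorem place the critical horizon at order $1/s$, with matching bounds up to constants.

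## IV. RELATED WORK

Melo, Meyn and Ribeiro [8] and Chen et al. [9] prove convergence under a condition relating the learning policy to the greedy one. In the form used in [9], it requires $\gamma^2\,\mathbb E[\max_aQ_\theta^2]<\mathbb E[Q_\theta^2]$ for all $\theta\ne0$. Taking $\theta$ supported on one action shows that here it forces $\gamma^2<1/k$, whereas Theorem 3.1 allows $\gamma\to1$ as $s\to0$. For finite MDPs, Lim and Lee [10] and Lee and Lim [11] give certificates based on diagonal dominance and on the joint spectral radius. Our results exhibit a natural regime in which any certificate of global stability must fail for generic features.

The closest negative result is due to Mehta and Meyn [7]. For a single nonnegative basis function and a fixed learning policy, they show that there may be no fixed point or two, with an unstable ODE in either case, and they construct an example. Earlier examples of divergence and of nonexistence are in [5], [6]. Theorem 3.2 makes such an alternative generic, for any number of features, on one fixed family of tasks. You, Molu and Abraham [12] find multiple solutions of the unprojected Bellman equation for linear systems.

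Boyan and Moore [13] observed divergence of fitted value iteration in a continuous gridworld. Thrun and Schwartz [14] argued that maximizing over approximation errors causes overestimation, modeling those errors as independent noise. Statement 2) of Theorem 3.1 establishes a related mechanism for the actual errors of a fixed basis. The decomposition into a value and advantages of order $s$, which we use throughout, is due to Baird [15]; see also [16].

Positive results are available outside our setting. Meyn [17] obtains bounded iterates with a learning policy that depends on the weights. Mou [18] obtains guarantees for a different algorithm on uniformly elliptic diffusions, whereas (A2) makes the diffusion vanish.

Our topological tools are classical [19]. In particular, obtaining an invariant ray from the evenness of a vector field is familiar for quadratic ODEs [20].

## V. AN ILLUSTRATIVE EXAMPLE

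Consider the room with $p=2$ and a reward of $10$ for arriving within distance $0.1$ of $(1,1)$. This is the task of [4], with reflecting walls and without the reset at the goal. We revisit its three bases. The grid is discontinuous, so our theorems do not apply to it, and it converges for every $\gamma$ [2].

*Four planes.* The functions $x_1,1-x_1,x_2,1-x_2$ are linearly dependent, so they violate a hypothesis of [4]. Nevertheless, $Q_{\theta_t}$ is bounded w.p.1 for every $s$, every $\gamma<1$ and every reward.

Indeed, the evolution of $Q_{\theta_t}$ depends on the basis only through the kernel $f(x)^\top f(y)$. We may therefore use the basis $1,\sqrt2(x_1-\frac12),\sqrt2(x_2-\frac12)$, which has the same kernel. Write $Q_\theta(x,a)=c_a+\sum_ju_{aj}(x_j-\frac12)$, and let $\bar c=\max|c_a|$ and $\bar u=\max|u_{aj}|$. Reflection is 1-Lipschitz, so $P^s_aV_\theta$ is $\bar u$-Lipschitz in each coordinate. Hence

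$$\Big|2\int(x_j-\tfrac12)P_a^sV_\theta\,dx\Big|=\Big|\int x_j(1-x_j)\,\partial_jP_a^sV_\theta\,dx\Big|\le\frac{\bar u}6 .$$

Since $|V_\theta|\le\bar c+\bar u$, the ODE gives

$$\dot{\bar u}\le-\tfrac16(1-\gamma)\bar u+C,\qquad \dot{\bar c}\le-(1-\gamma)\bar c+\bar u+C .$$

Boundedness follows from Lemma 1.2 in Appendix I, with the norm $\bar c+12\bar u/(1-\gamma)$. Affine functions violate (5), so this also shows that Theorem 3.2 needs its nondegeneracy hypothesis.

*Three planes.* Now restore linear independence by deleting $1-x_2$. The span is unchanged, $\mathcal N=\mathbb R(1,1,0)$, and (4) holds with $\psi=x_2$. Statement 2b) of Theorem 3.1 applies with $\psi_0=1/2$. Repairing the violated hypothesis thus turns a bounded algorithm into a divergent one.

Divergence already occurs for moves uniform on $[0,0.3]$, as in [4], with $\gamma=0.99$. Let $g=P_Nx_2-x_2$, where $N$ denotes north. Then $\int g=0.12$ and $\int x_2g=0.04725$. Write $Q_\theta(x,N)=c+u'(2x_1-1)+ux_2$. Where $N$ is greedy at all states, $h^0$ is linear, with $\dot u'=-u'/600$ and

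$$\begin{pmatrix}\dot c\\ \dot u\end{pmatrix}=\begin{pmatrix}-0.005&0.0569\\-0.005&0.04344\ldots\end{pmatrix}\begin{pmatrix}c\\u\end{pmatrix}.$$

The eigenvalues of this matrix are $\nu\approx0.0366$ and $0.0018$, and the other actions contribute those of $-G$. The eigenvector $\theta^+$ of $\nu$ with $u=1$ verifies

$$(\nu I+G)(\theta^+_N-\theta^+_a)=\gamma\int f\,(P_N-P_a)x_2\,dx .$$

The resulting advantage of $N$ is approximately $\gamma(0.141-0.063x_2)$ over east and west, and $\gamma(0.196+0.060x_2)$ over south. Hence $N$ is strictly greedy at $\theta^+$.

Decompose $\theta=z\theta^++\theta'$ spectrally, and choose a norm $|\cdot|_*$ in which $\theta'$ grows at rate at most $\nu/2$. Put $\Phi=z-K|\theta'|_*$, with $K$ so large that $N$ is greedy on $\{\Phi>0\}$. On this set $\dot\Phi\ge\nu z/2-C$ and $|\theta|\le Cz$. By Lemma 1.2, the iterates diverge with probability close to one when $\Phi(\theta_0)$ is large and $\sum\alpha_t^2$ is small.

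*Four normalized Gaussians.* With equal widths and centers at the corners, these functions span $1$, $g(x_1)$, $g(x_2)$ and $g(x_1)g(x_2)$, where $g$ is now increasing and odd about $1/2$. The projection of $g'$ is a positive constant, so $\mathcal N$ corresponds exactly to the constant functions.

Multiply $f_1$ by a small $\kappa>0$, which preserves (1). Then $\mathcal N=\mathbb R(1/\kappa,1,1,1)$, and $\ell=(-3\kappa,1,1,1)$ gives $\psi=1-(1+3\kappa^2)f_1>0$. Shrinking a single function is therefore enough for Statement 2b) to apply.

## VI. CONCLUDING REMARKS

In [4], rescaling the basis is proposed as a way of ensuring convergence. For short moves and long horizons, we have seen that rescaling can bring a basis under our divergence theorem, and that no change of basis makes the ODE globally stable on a nondegenerate space.

We finish with three limitations.

First, the features are fixed before $s$ is taken small. We determine the order of the critical horizon in $s$, but not its dependence on the features. The constants $s_0$ and $\beta_0$ may be very small for a rich basis.

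Second, Theorem 3.2 does not assert that typical trajectories diverge. It also excludes spaces that, in the room, contain a nonconstant affine function, since these violate (5).

Finally, a reset at the goal changes the invariant measure. The theorems apply to such a task if (A1)–(A3) hold, but we have not verified these conditions, or Proposition 3.3, in that case.

## APPENDIX I
## PROOF OF THEOREM 3.1

Differential inequalities along the ODE are understood for almost every time. The letters $C$ and $c$ denote positive constants that may change from line to line.

### A. Comparison with the ODE

In this subsection $s$, $\gamma$ and $r$ are fixed. The chain $Y_t=(X_t,A_t,X_{t+1})$ is uniformly ergodic. After dividing the step-sizes by $k$, (2) takes the form

$$\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,Y_t),\qquad F(\theta,y)=F_0(\theta,y)+F_1(y). \tag{6}$$

Here $F_1$ is bounded, $F_0$ is positively homogeneous and uniformly Lipschitz in $\theta$, and $F$ has stationary mean $h$. Let $\varphi_\tau$ be the flow of $h$, and put $\tau_{ij}=\sum_{t=i}^{j-1}\alpha_t$.

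We need a version of the standard ODE method [21] that does not assume bounded iterates.

**Lemma 1.1:** Consider any recursion of the form (6) and any $\zeta>0$. There is $C_\zeta$ such that, for every $n$, outside an event of probability at most $C_\zeta\sum_{t\ge n}\alpha_t^2$,

$$|\theta_j-\varphi_{\tau_{ij}}(\theta_i)|\le\zeta(1+|\theta_i|) \tag{7}$$

for all $n\le i\le j$ with $\tau_{ij}\le2$ and all values of $\theta_i$. In particular, w.p.1 this holds for some $n$.

*Proof:* Let $g$ be bounded with stationary mean zero. The Poisson equation for $g$ has a bounded solution $\hat g$, so $g(Y_t)$ is a bounded martingale difference plus $\hat g(Y_t)-\hat g(Y_{t+1})$. Doob's inequality and summation by parts give

$$\mathbb E\sup_{j\ge n}\Big|\sum_{t=n}^j\alpha_tg(Y_t)\Big|^2\le C\sum_{t\ge n}\alpha_t^2. \tag{8}$$

Fix $\rho\in(0,1)$. We may assume $\alpha_n\le\rho$, since otherwise the claim is empty once $C_\zeta\ge\rho^{-2}$. Apply (8) to the centered versions of $F_1$ and of $F_0(\theta,\cdot)$, for $\theta$ in a finite $\rho$-net of the unit sphere. By homogeneity and the Lipschitz bound, outside an event of the stated probability,

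$$\Big|\sum_{t=i}^{j-1}\alpha_t\big(F(\theta,Y_t)-h(\theta)\big)\Big|\le C\rho(1+|\theta|)$$

for all $\theta$ and all $i,j$ as above, with $C$ independent of $\rho$.

Gronwall's inequality gives $|\theta_t|\le C(1+|\theta_i|)$ for $i\le t\le j$. Divide this interval into $O(\rho^{-1/2})$ blocks of total step-size at most $2\sqrt\rho$. Freezing $\theta$ at the start of a block costs at most $C\rho(1+|\theta_i|)$, in both the recursion and the ODE. Each block therefore follows the flow up to an error of that size. The flow is uniformly Lipschitz for times in $[0,2]$, so the total error is at most $C\sqrt\rho\,(1+|\theta_i|)$. Taking $\rho$ small proves (7). ∎

**Lemma 1.2:**

1) Suppose that, for some norm $|\cdot|_*$, point $\theta^*$ and constants $\nu>0$, $R\ge0$, all solutions of the ODE verify
$$\tfrac d{d\tau}|\theta-\theta^*|_*\le-\nu(|\theta-\theta^*|_*-R).$$
Then $\limsup|\theta_t-\theta^*|_*\le R$ w.p.1.

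2) Suppose that $\Phi$ is Lipschitz and that $\dot\Phi\ge c(1+|\theta|)$ along the ODE wherever $\Phi>\Phi_0$. If $\Phi_0=-\infty$, then $|\theta_t|\to\infty$ w.p.1. Otherwise, this holds with probability at least $1-C\sum\alpha_t^2$ whenever $\Phi(\theta_0)>\Phi_0$.

*Proof:* Start from an index $n_0$ at which (7) applies and $\alpha_{n_0}\le1$. Choose $n_0<n_1<\cdots$ with $\tau_{n_jn_{j+1}}\in[1,2]$.

For Statement 1), put $z_t=(|\theta_t-\theta^*|_*-R)^+$. Then

$$z_{n_{j+1}}\le e^{-\nu}z_{n_j}+C\zeta(1+z_{n_j}).$$

For small $\zeta$ this gives $\limsup z_{n_j}\le C\zeta$, and (7) extends the bound to intermediate indices. Now let $\zeta\to0$.

For Statement 2), the set $\{\Phi>\Phi_0\}$ is forward invariant for the ODE. Since $|h(\theta)|\le C(1+|\theta|)$, the quantity $1+|\theta|$ changes by a bounded factor in time $2$. On this set, therefore, $\Phi(\varphi_\tau\theta)\ge\Phi(\theta)+c_1(1+|\theta|)$ for some $c_1>0$ and all $\tau\in[1,2]$. For small $\zeta$, induction using (7) gives

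$$\Phi(\theta_{n_{j+1}})\ge\Phi(\theta_{n_j})+\tfrac12c_1(1+|\theta_{n_j}|).$$

Hence $|\theta_{n_j}|\to\infty$. For $n_j\le t\le n_{j+1}$ we have $1+|\theta_{n_{j+1}}|\le C(1+|\theta_t|)$, so $|\theta_t|\to\infty$. If $\Phi_0=-\infty$, any $n_0$ will do. Otherwise we take $n_0=0$ and use the probability bound of Lemma 1.1. ∎

### B. The ODE for short moves

From now on, constants do not depend on $s$, $\gamma$ or $r$ unless stated. Write $\theta_a=w+d_a$ with $\sum_ad_a=0$, and put $Lw=(L_aw)_a$. Then $V_\theta=f^\top w+\phi_d$, where $\phi_d=\max_af^\top d_a\ge0$. Define

$$U_s(d)=\int f\phi_d\,d\mu_s,\qquad U(d)=\int f\phi_d\,d\mu,\qquad \bar b=\frac1k\sum_ab_a .$$

**Lemma 1.3:** The ODE can be written as

$$\begin{aligned}\dot w&=\bar b-(1-\gamma)Gw+\gamma U_s(d)+E_1(w,d),\\ \dot d_a&=b_a-\bar b-G(d_a-\gamma sL_aw)+E_{2,a}(w,d).\end{aligned} \tag{9}$$

The maps $U_s$ are uniformly Lipschitz, and $E_i(0,0)=0$. Moreover, there are numbers $\varepsilon_s\to0$ such that $|U_s(d)-U(d)|\le\varepsilon_s|d|$ and

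$$|E_i(w,d)-E_i(w',d')|\le\varepsilon_s\big[(s+1-\gamma)|w-w'|+|d-d'|\big]. \tag{10}$$

*Proof:* With $G_s=\int ff^\top d\mu_s$, formula (3) reads

$$h^0_a=-(1-\gamma)G_sw-G_sd_a+\gamma U_s(d)+\gamma\!\int\! f(P_a^sf-f)^\top w\,d\mu_s+\gamma\!\int\! f(P_a^s\phi_d-\phi_d)\,d\mu_s .$$

By (A1) and (A2), $G_s\to G$ and $\int f(P_a^sf-f)^\top d\mu_s=s(GL_a+o(1))$.

Let $X\sim\mu_s$ and $X'\sim P^s_a(X,\cdot)$. Applying (A2) to $x_j$ and $x_j^2$ gives $\mathbb E|X'-X|^2\to0$. For $|\phi|\le1$,

$$\Big|\int f(P^s_a\phi-\phi)\,d\mu_s\Big|\le\mathbb E|f(X)-f(X')|+C\|\mu_sP_a^s-\mu_s\|_{TV}\to0 .$$

Since $\|\phi_d-\phi_{d'}\|_\infty\le C|d-d'|$, the last term of $h_a^0$ has Lipschitz constant $o(1)$. Averaging over $a$ and using $\sum_aL_a=0$ gives (9) and (10).

Finally, the $U_s$ are homogeneous and uniformly Lipschitz, and they converge pointwise to $U$. They therefore converge uniformly on the unit sphere. ∎

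Let $\lambda>0$ be the least eigenvalue of $G$.

### C. Convergence of the iterates

For two solutions of (9), let $u=|w-w'|$, $z=|d-d'|$ and $\mathcal E=\varepsilon_s[(s+1-\gamma)u+z]$. For a constant $C_1>0$,

$$\dot u\le-\lambda(1-\gamma)u+C_1z+\mathcal E,\qquad \dot z\le-\lambda z+C_1su+\mathcal E .$$

Put $K=2C_1/\lambda$ and $\beta_1=\max(1,2KC_1/\lambda)$. If $1-\gamma\ge\beta_1s$, then

$$\tfrac d{d\tau}(u+Kz)\le-(1-\gamma)\big[\tfrac\lambda2-2(1+K)\varepsilon_s\big]u-\big[C_1-(1+K)\varepsilon_s\big]z .$$

Both brackets are positive for small $s$. The flow then contracts exponentially in the norm $|w|+K|d|$, so it has a unique equilibrium. Lemma 1.2, with $R=0$, proves Statement 1).

### D. Divergence of the iterates

We begin with three estimates.

First, $\ell^\top U(d)=\int\psi\phi_d\,d\mu$ can vanish only if $\phi_d=0$ a.e. Since the functions $f^\top d_a$ add up to zero, they then all vanish, and $d=0$. Homogeneity and compactness give $\ell^\top U(d)\ge c|d|$.

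Second, the assumptions on the reward give $b\ne0$ and

$$\ell^\top\bar b\ge\frac{\psi_0}k\sum_a\int\bar r_a\,d\mu_s\ge c|b| .$$

Third, split $w=w_{\mathcal N}+w_\perp$ orthogonally, with $w_{\mathcal N}\in\mathcal N$. Then $|Lw|\ge c|w_\perp|$.

Let $1-\gamma\le\beta s$ with $\beta,s\le1/2$, and put

$$e=d-\gamma sLw,\qquad \eta=\varepsilon_s+\beta+s,\qquad \mathcal E=\eta\,(s|w|+|d|).$$

These estimates and Lemma 1.3 give constants $\kappa,C_2>0$ such that

$$\begin{aligned}\ell^\top\dot w&\ge\kappa(|b|+|d|)-C_2\mathcal E, & |\dot w|&\le C_2(|b|+|d|+\mathcal E),\\ \tfrac d{d\tau}|e|&\le-\lambda|e|+C_2(|b|+\mathcal E), & s|w_\perp|&\le C_2(|d|+|e|).\end{aligned}$$

In the bound for $|e|$, the term $\gamma sL\dot w$ is controlled using $s|d|\le\mathcal E$.

Set $\omega=\kappa/(4C_2)$ and define

$$\Phi=\ell^\top w-\omega\,(|e|+|w_{\mathcal N}|),\qquad S=|b|+|d|+s|w_\perp| .$$

The four inequalities yield

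$$\dot\Phi\ge\tfrac\kappa2(|b|+|d|)+\omega\lambda|e|-C\mathcal E\ \ge\ cS-C\mathcal E. \tag{11}$$

If $\mathcal N=\{0\}$, then $w=w_\perp$, so $s|w|\le S$ everywhere. In general, $\ell^\top w=\ell^\top w_\perp$, so $\Phi>-|b|$ implies

$$\omega|w_{\mathcal N}|\le|\ell|\,|w_\perp|+|b|,$$

and hence $s|w|\le CS$. In either case $\mathcal E\le C\eta S$. For $s_0$ and $\beta_0$ small enough, (11) therefore gives

$$\dot\Phi\ge\tfrac c2S\ge c'(1+|\theta|),$$

where $c'>0$ may depend on $s$ and $b$.

If $\mathcal N=\{0\}$, this holds on all of $\mathbb R^M$. There is then no equilibrium, and Lemma 1.2 gives Statement 2a). In general it holds on $\{\Phi>-|b|\}$, which contains $0$, and Lemma 1.2 gives Statement 2b). ∎

## APPENDIX II
## PROOF OF THEOREM 3.2

### A. The degree is even

Let $\iota\in\mathbb R^m$ verify $f^\top\iota=1$, and let $\mathcal W=\{u:\iota^\top Gu=0\}$. Denote by $\Lambda(u)$ the projection of $G^{-1}U(Lu)$ onto $\mathcal W$ along $\iota$. Condition (5) says that $\Lambda:\mathcal W\to\mathcal W$ vanishes only at $0$.

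Since $L_{\bar a}=-L_a$, replacing $u$ by $-u$ only permutes the vectors $L_au$. Therefore

$$\Lambda(-u)=\Lambda(u).$$

It follows that $\Lambda$ has even degree. In dimension one the degree is zero. In higher dimensions, the normalized map of the sphere can be approximated by a smooth even map, under which the preimages of a regular value come in antipodal pairs.

We now transfer this to $h^0$. Use the linear coordinates $(z,u,e)$ given by

$$w=\frac z{1-\gamma}\,\iota+\frac us,\qquad d=Lu+e,\qquad z\in\mathbb R,\quad u\in\mathcal W,\quad \sum_ae_a=0 .$$

Since $P^s_a1=1$, the coordinate $z$ contributes exactly $-zG_s\iota$ to each $h_a^0$. Apply Lemma 1.3 to the remaining part $(u/s,d)$, and multiply each equation of (9), with $b=0$, by $G^{-1}$. As $s\to0$ and $(1-\gamma)/s\to0$, the resulting map converges uniformly on the unit sphere to

$$(z,u,e)\mapsto\big(-z\iota+G^{-1}U(Lu+e),\ -e\big). \tag{12}$$

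Join (12) by a straight-line homotopy to the product map $(-z\iota+\Lambda(u),-e)$. At any zero of the homotopy, the second component gives $e=0$. The $\mathcal W$-component then gives $\Lambda(u)=0$, so $u=0$, and finally $z=0$. Hence (12) has no zero on the sphere, and its degree is $\pm\deg\Lambda$.

For small $s_0$ and $\beta_0$, the map $h^0$ therefore vanishes only at $0$ and has even degree. A change of basis composes $h^0$ with invertible linear maps, so both properties hold in every basis, with the same $s_0$ and $\beta_0$.

### B. Fixed points and solutions of the ODE

*Statement 1).* By homogeneity, $h^0$ is proper, so $h=b+h^0$ has the same degree on large balls. Since $h^0$ is Lipschitz, Rademacher's theorem and the area formula show that the points where it lacks an invertible derivative have a null image. For $-b$ outside this image, every zero of $h$ is isolated and has index $\pm1$. The zeros form a compact set, so their number is finite, and it has the parity of the degree.

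*Statement 2).* Suppose that every solution eventually stays in an open ball $B$. By compactness, there is $T_0$ such that every solution starting in $\bar B$ lies in $B$ at some time in $[1,T_0]$. All forward orbits from $\bar B$ therefore lie in the compact set $K=\varphi_{[0,T_0]}(\bar B)$.

Take a large sphere $S$ enclosing $K$. Again by compactness, $\varphi_T(S)\subset K$ for some $T$. No point of $S$ is periodic or stationary. The maps

$$\theta\mapsto\frac{\theta-\varphi_\tau\theta}\tau,\qquad 0<\tau\le T,$$

extended by $-h$ at $\tau=0$, thus form a homotopy without zeros on $S$. The last map has degree one, contradicting Statement 1).

*Statement 3).* The degrees of $h^0$ and $-I$ differ, so the straight-line homotopy between them vanishes at some $\theta\ne0$. There $h^0(\theta)=\nu\theta$ with $\nu>0$, and homogeneity gives the solution $e^{\nu\tau}\theta$.

### C. Failure with an exact representation

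We use Reshetnyak's theorem [22, Theorem I.4.1] in the following form: if $g:\mathbb R^M\to\mathbb R^M$, $M\ge2$, is Lipschitz and $\det Dg\ge c>0$ a.e., then the preimage of every point is discrete.

The map $g=\nu I-h^0$ vanishes on the ray found in Statement 3). If almost every matrix $Dh^0(\theta)$ had its spectrum in $\{\operatorname{Re}z\le0\}$, we would have $\det Dg\ge\nu^M$ a.e., a contradiction. Hence $Dh^0$ has an eigenvalue with positive real part on a set of positive measure.

Since $f$ never vanishes, Fubini's theorem shows that, for almost every $\theta$, the greedy action is unique $\mu_s$-a.e. Choose $\theta^*$ with both properties, and define

$$r(x,a,y)=Q_{\theta^*}(x,a)-\gamma V_{\theta^*}(y).$$

Then $Q_{\theta^*}$ solves the Bellman optimality equation, so it is the optimal Q-function. The derivative $J(y)$ of $F(\cdot,y)$ at $\theta^*$ exists almost everywhere, and its stationary mean is $J=Dh^0(\theta^*)$. We set $J(y)=0$ elsewhere.

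Split $\mathbb R^M=E^u\oplus E^c$, where $E^u\ne\{0\}$ corresponds to the eigenvalues of $J$ with positive real part. In suitable norms, for all $\tau\in[1,2]$, the matrix $e^{\tau J}$ expands $E^u$ by a factor at least $\lambda_1$ and $E^c$ by a factor at most $\lambda_2$, where $1\le\lambda_2<\lambda_1$.

Consider two solutions of (6), driven by the same samples, that stay within distance $\rho$ of $\theta^*$ from time $n$ on. Let $\chi_\rho(Y_t)$ be the indicator that the two best values of $Q_{\theta^*}(X_{t+1},\cdot)$ differ by at most $2\rho\sup|f|$. Its stationary mean tends to zero with $\rho$. The difference of the two solutions verifies

$$\delta_{t+1}=\delta_t+\alpha_tJ(Y_t)\delta_t+O\big(\alpha_t\chi_\rho(Y_t)|\delta_t|\big).$$

Apply Lemma 1.1 to the linear part, where homogeneity removes the $1$ from (7). Apply (8) to the centered version of $\chi_\rho$, and use Gronwall's inequality. For any $\zeta>0$ and small enough $\rho$, we obtain w.p.1, for all large $n$,

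$$|\delta_j-e^{\tau_{ij}J}\delta_i|\le\zeta|\delta_i|\qquad\text{whenever }i\ge n,\ \tau_{ij}\in[1,2].$$

For small $\zeta$, the cone $\{|\delta^c|\le|\delta^u|\}$ is thus preserved from one such window to the next, and $|\delta^u|$ grows geometrically in it. Since $\delta_t$ is bounded, $\delta_n$ cannot be a nonzero element of $E^u$.

Let $S_n$ be the closed set of values of $\theta_n$ whose continuation stays within $\rho$ of $\theta^*$. For large $n$, it meets each translate of $E^u$ at most once, so it is Lebesgue-null. The condition on $\alpha_0$ makes every update a bi-Lipschitz bijection, so the corresponding set of initial conditions is also null. Convergence to $\theta^*$ requires $\theta_n\in S_n$ for all large $n$. A countable union and Fubini's theorem prove Statement 4). ∎

## APPENDIX III
## PROOF OF PROPOSITION 3.3

All integrals are over $[0,1]^p$. For a vector $g$ of $C^1$ functions and a direction $v\ne0$, let $B_v(g)=\int g\,(\partial_vg)^\top$.

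### A. Nonnegative features and Gaussians

We first show that $B_v(g)$ is invertible for an open and dense set of $g$, also within the space of mean-zero $g$. Openness is clear. If $B_v(g')$ is invertible, then $\det B_v(g+tg')$ is a nonzero polynomial in $t$. One mean-zero example therefore proves density.

We build the example from blocks with disjoint supports. For a nonzero, smooth, mean-zero $\chi$ supported in the interior, the pair $(\chi,\partial_v\chi)$ gives an invertible skew-symmetric $2\times2$ block. If one component is left over, take a mean-zero $\chi$ supported near an interior point of a face not parallel to $v$, and nonzero at that point. Then $\int\chi\,\partial_v\chi\ne0$ by the divergence theorem.

If $B_{e_1}(f)$ is invertible, then $\mathcal N=\{0\}$. Strictly positive features are open and dense among nonnegative ones, so Statement 1) follows.

For Gaussians, $\det B_{e_1}(f)$ is real-analytic in the centers on $\mathbb R^{pm}$, so it suffices to show that it is nonzero somewhere. Take $y_i=\sigma^2Ti\,e_1$. Up to a positive factor, $f_i$ equals $e^{Ti(x_1-1)}e^{-|x|^2/2\sigma^2}$. With this normalization, as $T\to\infty$,

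$$B_{e_1}(f)_{ij}=\int\Big(Tj-\frac{x_1}{\sigma^2}\Big)e^{T(i+j)(x_1-1)}e^{-|x|^2/\sigma^2}dx\ \to\ c\,\frac j{i+j}.$$

The limit is a Cauchy matrix with rescaled columns, so it is invertible. If a constant feature is appended, invertibility of this block shows that $\mathcal N$ is the axis of the new weight. The vector $\ell$ with entry $0$ for that weight and $1$ elsewhere verifies (4). This proves Statement 2).

### B. Soft partitions

Let $n=m-1$ and $g_i=f_i-\int f_i$ for $i\le n$. For $u\in\mathbb R^n$, write

$$q_a=\Pi\,\partial_{v_a}(g^\top u)=\int\partial_{v_a}g^\top u+z_a^\top g,\qquad z_a=\Big(\int gg^\top\Big)^{-1}B_{v_a}(g)\,u .$$

Condition (5) is equivalent to

$$\Gamma(g,u):=\int g\,\max_aq_a\ne0\qquad\text{for all }|u|=1 .$$

This condition is open, by continuity and compactness.

For density, we may start from a strictly positive partition. Every small mean-zero perturbation of $g$ then defines another soft partition, with $f_m=1-\sum_{i\le n}f_i$. By Subsection A and polynomial approximation, we may assume that $g$ is polynomial and that $B_{v_a-v_{a'}}(g)$ is invertible for all $a\ne a'$. Taking $a'=\bar a$ shows that $B_{v_a}(g)$ is invertible too.

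For $u\ne0$, the vectors $z_a$ are then distinct. The $q_a$ are therefore distinct polynomials, and ties among them have measure zero. The same holds for nearby polynomial $g$. By dominated convergence, $\Gamma$ is $C^1$ in $u$ and in any finite-dimensional family of small mean-zero polynomial perturbations of $g$.

Let $\mathcal S$ be the span of $1$, the $g_i$ and their first derivatives. Let $\mathcal Z$ be the space of polynomials that vanish on the boundary and are orthogonal to $\mathcal S$. Polynomials vanishing on the boundary are dense in $L^2$, and $\mathcal S$ is finite-dimensional, so $\mathcal Z$ is dense in $\mathcal S^\perp$.

We claim that, at every unit vector $u$ with $\Gamma(g,u)=0$, the derivative $\zeta\mapsto D_\zeta\Gamma(g,u)$ maps $\mathcal Z^n$ onto $\mathbb R^n$.

By orthogonality and integration by parts, $\int gg^\top$, $B_{v_a}(g)$ and $\int\partial_{v_a}g$ have zero derivative in every direction $\zeta\in\mathcal Z^n$. Let $a(x)$ be the maximizing action at $x$. For $y\in\mathbb R^n$,

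$$y^\top D_\zeta\Gamma=\int\zeta(x)^\top\Psi_{a(x)}(x)\,dx,\qquad \Psi_a=q_a\,y+(y^\top g)\,z_a .$$

Suppose that this vanishes for all $\zeta$. The components of $x\mapsto\Psi_{a(x)}(x)$ then lie in $\mathcal S$, so they agree a.e. with polynomials.

Two different actions $a,a'$ must each be maximizing on an open set, since otherwise $\Gamma(g,u)=B_{v_a}(g)u\ne0$ for some $a$. Hence $\Psi_a=\Psi_{a'}$ identically. Comparing the coefficients of $g$ gives

$$y\,(z_a-z_{a'})^\top+(z_a-z_{a'})\,y^\top=0 .$$

Since $z_a\ne z_{a'}$, this forces $y=0$, which proves the claim.

By compactness of the sphere, there are a finite-dimensional subspace $\mathcal Z_0\subset\mathcal Z^n$ and a ball $O\subset\mathcal Z_0$ around $0$ such that $0$ is a regular value of

$$(\zeta,u)\mapsto\Gamma(g+\zeta,u)\quad\text{on }O\times S^{n-1}.$$

Its zero set is empty or a $C^1$ manifold of dimension $\dim\mathcal Z_0+(n-1)-n=\dim\mathcal Z_0-1$. The projection of this set onto $\mathcal Z_0$ has measure zero. Almost every small $\zeta\in\mathcal Z_0$ therefore gives a nondegenerate soft partition, which proves Statement 3). ∎
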